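# Zipf's Law Is the Optimal Token Distribution for Pattern Matching on Compositional Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

Chang et al. (2025) model pattern matching as substitution between input fragments that behave alike in $k$ shared contexts. With $n$ uniformly sampled tokens, a two-hop task then needs about $n^{2.5-0.5/k}$ examples. We ask which token frequencies minimize this cost when they must be chosen without knowing the task. The answer is Zipf's law, $p_j\propto 1/j$. For any fixed input length, we prove four results. (1) Zipfian data cover almost all inputs of every tree-structured task from a sample nearly linear in the size of its largest lookup table. (2) With polylogarithmic $k$, on a class of tasks that includes random tables, $\tilde O(n^2)$ examples cover every input and license no false substitution. No dataset attains a smaller exponent. (3) Conversely, every token distribution with this guarantee equals Zipf's law up to polylogarithmic factors at every rank. (4) For $p_j\propto j^{-\alpha}$, fixed $k\ge2$, and random tables on any binary tree with $\ell$ leaves, the data exponent is exactly $\ell(1-\alpha)+\alpha+\alpha^2$ for $\frac12\le\alpha\le1$, and $2\alpha$ for $\alpha\ge1$.

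## 1 Introduction

Chang et al. (2025) describe the reach of pattern matching by the *$k$-coverage* of a dataset. Two fragments may be exchanged if they have been seen in at least $k$ common contexts, always with equal outputs. An input is covered if a sequence of exchanges turns it into a training example. Their sample complexity theorem concerns two hops and uniform tokens. They suggest that long-tailed data leave rare combinations with too little evidence, and they propose targeted augmentation to increase coverage.

Skewed frequencies also have a benefit. Frequent tokens form contexts that many fragments share, and shared contexts are what coverage counts. This raises a question: **if the task is unknown and we control only how often each token occurs, which frequencies are best for pattern matching?** It is not obvious that one distribution can serve all tasks, or that any distribution can stop the data exponent from growing with the number of hops. We show that, up to logarithmic factors, exactly one distribution attains the best possible exponent.

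- **Zipf's law removes depth from the data exponent.** For every tree task whose tables have at most $S$ entries, $\tilde O(kS/\varepsilon)$ Zipfian examples cover a $1-\varepsilon$ fraction of all inputs. The tables are arbitrary, and only final outputs are observed (Sec. 4).

- **The resulting substitutions are correct.** On regular tasks (Def. 3.3), which include random tables, $\tilde O(n^2)$ examples cover all inputs. With polylogarithmic $k$, no false equivalence arises at any index set. Even a teacher who knows the random tables needs $n^2$ examples (Sec. 4).

- **No other distribution has this guarantee.** If the $j$-th most frequent token has probability $1/(\Delta j)$ for even one $j$, some regular three-hop task needs $\Omega(n^2\sqrt\Delta)$ examples (Sec. 4).

- **The cost of a different power law can be computed exactly.** For $\alpha\ge\frac12$ and fixed $k\ge2$, the data exponent depends on neither $k$ nor the shape of the tree. For every $\alpha<1$ it grows linearly with the input length (Sec. 5).

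## 2 Related Work

**Generalization by substitution.** The closest result is the two-hop theorem of Chang et al. (2025), whose exponent is the case $\ell=3$, $\alpha=0$ of Theorem 5.1. Substitution in shared contexts also underlies distributional grammar learning (Clark and Eyraud, 2007) and compositional data augmentation (Andreas, 2020). Rewriting an input to one representative per state is the characteristic-sample argument of automata learning (Gold, 1978; Angluin, 1981). There, the representatives come from someone who knows the target. We determine when independently drawn tokens supply them.

**Learning from skewed data.** Frequent words have long been studied as anchors for learning grammatical categories (Valian and Coulson, 1988; Mintz, 2003). Chan et al. (2022) found empirically that in-context and in-weights learning coexist near Zipf exponent one. Cagnetta et al. (2025) derive learning curves for hierarchical data with power-law production rules. Biased inputs provably help in learning parities (Cornacchia and Mossel, 2023). Wang et al. (2026) report that power-law data help compositional reasoning, and prove an advantage over uniform data on a minimal skill-composition task. These works concern particular tasks or models. Our upper bound holds for arbitrary tables on every tree, and our converse applies to every token distribution.

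**Optimality of Zipf's law.** Classical derivations optimize the cost of communication (Mandelbrot, 1953; Ferrer i Cancho and Solé, 2003). We know of no earlier derivation from the sample complexity of compositional generalization. We borrow the inequality $p_j\le1/j$ from universal coding (Elias, 1975). Our hitting lemma iterates a bucketing argument of Levin (1987).

## 3 Formalizing Coverage under Skewed Token Frequencies

Throughout, the input length $\ell\ge3$ is fixed and $n\to\infty$. The notation $\tilde O$ hides a power of $\ln n$ that may depend on $\ell$.

A *task* is a function $f$ on $[n]^\ell$. For a nonempty proper subset $I\subset[\ell]$, a *fragment* $a\in[n]^I$ and a *context* $y\in[n]^{[\ell]\setminus I}$ combine into an input $(a,y)$.

**Definition 3.1 ($k$-coverage; Chang et al., 2025).** Let $D\subseteq[n]^\ell$. A context $y$ is a *co-occurrence* of distinct fragments $a,a'$ if $(a,y),(a',y)\in D$. The fragments are *functionally $k$-equivalent* if they have at least $k$ co-occurrences and $f(a,y)=f(a',y)$ at all of them. The *substitution graph* joins $(a,y)$ to $(a',y)$ for every such pair and every context $y$. The set $\mathrm{Cover}_k(D)$ is the union of the components that meet $D$.

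Observed equivalences can be accidental. Call a pair $a,a'$ *valid* if $f(a,y)=f(a',y)$ for all $y$. The *valid coverage* $\mathrm{Cover}^*_k(D)\subseteq\mathrm{Cover}_k(D)$ is defined using only the edges of valid pairs, and it increases with $D$. We call $D$ *sound* if every functionally $k$-equivalent pair is valid. In that case the two coverages coincide, and copying labels along edges never makes an error.

**Definition 3.2 (Frequency laws).** A *frequency law* is a probability vector $p_1\ge\dots\ge p_n>0$. Tokens receive ranks through one uniformly random permutation $r:[n]\to[n]$, independent of the task and shared by all positions. For a tuple $a$ of tokens, put

$$p(a)=\prod_i p_{r(a_i)},\qquad R(a)=\prod_i r(a_i).$$

The dataset $D$ consists of $N$ independent inputs, each equal to $x$ with probability $p(x)$. The *deficiency* of the law is

$$\Delta=\Delta(p)=\max_{j\le n}\frac1{jp_j}.$$

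The random ranking expresses that the frequencies carry no information about the task. Every law satisfies

$$\frac1{\Delta j}\le p_j\le\frac1j .\tag{1}$$

Summing the first inequality gives $\Delta\ge H:=\sum_{j\le n}1/j$, with equality only for Zipf's law $p_j=1/(jH)$. By (1), $\Delta$ is polylogarithmic exactly when $p$ agrees with Zipf's law up to polylogarithmic factors at all ranks.

**Definition 3.3 (Tree tasks).** Take a rooted tree with leaves $1,\dots,\ell$ in which every internal node has at least two children. The state of leaf $i$ is $x_i$. Each internal node $v$ has a finite state set and a lookup table $f_v$ that maps the states of its children to its own state. The task outputs the state of the root. Its *size* $S$ is the largest number of cells in a table.

Write $I_v$ for the set of leaves below $v$, and $g_v(a)$ for the state that a fragment $a\in[n]^{I_v}$ produces at $v$. The *density* $\mu_v(b)$ is the fraction of these fragments with $g_v(a)=b$. A tree task is *regular* if:

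1. the tree is binary and every node has at most $n$ states;
2. every state that occurs has density at least $1/(4n)$;
3. at every index set, every pair of fragments that is not valid disagrees on at least $1/26$ of the contexts.

The constants are chosen for convenience. A *random task* has a binary tree, $n$ states per node, and independent uniform table entries. The 2-Hop, Parallel 2-Hop and 3-Hop tasks of Chang et al. are of this form. Random tasks are regular with probability $1-o(1)$ (Lemma B.2).

## 4 Zipf's Law Is Sufficient and Necessary for Near-Optimal Coverage

**Theorem 4.1 (Informal; Theorems B.3–B.5 and Corollary B.6).** *Under Zipf's law, $\tilde O(kS/\varepsilon)$ examples validly cover a $1-\varepsilon$ fraction of the inputs of any tree task of size $S$, with high probability. For a regular task and a suitable polylogarithmic $k$, a dataset of $\tilde O(n^2)$ examples is sound and covers every input, with high probability.*

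*Conversely, suppose that a frequency law validly covers every regular 3-Hop task from $\tilde O(n^2)$ examples, for some $k\ge2$. Then it equals Zipf's law up to polylogarithmic factors at every rank.*

**Why Zipf's law suffices.** Up to logarithmic factors, $N$ Zipfian examples contain every input with $R(x)\le N$. This set is known in approximation theory as a *hyperbolic cross*. We show that any fixed set of fragments of density $\mu$ has a member with rank product $\tilde O(1/\mu)$, whatever the length of the fragments.

In a regular task, each state therefore has a representative of rank product $\tilde O(n)$. Two representatives placed side by side have rank product $\tilde O(n^2)$. So every table cell appears in the data together with the same $k$ frequent contexts. Any input, even one made of the rarest tokens, can then be rewritten into a training example in at most $\ell-2$ steps.

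**Why the substitutions are correct.** If two fragments disagree on a constant fraction of all contexts, they also disagree on many frequent contexts. A sample that gives them polylogarithmically many co-occurrences will thus contain a counterexample.

**Why Zipf's law is needed.** One might try to mix a few very frequent tokens with a uniform tail. To see why this fails, sort the first token into $m$ categories and the second into $n/m$ categories, and let the first intermediate state be the pair of categories. Nearly every state needs a single token pair of probability about $1/n$ to represent it. A typical category of the second kind has total mass about $m/n$. Hence most categories of the first kind must contain a token of probability about $1/m$. Since $m$ is unknown, this must hold at every scale, which forces $p_m\approx1/m$.

## 5 Data Scaling Law under General Power Laws

We now let $p_j\propto j^{-\alpha}$ and consider random tasks. Define

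$$c(\alpha)=\begin{cases}\dfrac\ell2+1-\dfrac12\max\Big\{\alpha,\dfrac1k\Big\}, & 0\le\alpha\le\frac12,\\[2mm] \ell(1-\alpha)+\alpha+\alpha^2, & \frac12\le\alpha\le1,\\[1mm] 2\alpha, & \alpha\ge1.\end{cases}$$

**Theorem 5.1.** *Fix a binary tree with $\ell\ge3$ leaves, an integer $k\ge2$, and reals $\alpha\ge0$ and $\varepsilon>0$. Let $f$ be a random task on this tree.*

1. *If $N\le n^{c(\alpha)-\varepsilon}$, the expected fraction of inputs in $\mathrm{Cover}^*_k(D)$ tends to $0$.*
2. *Suppose $\alpha\ge\frac12$ or $\ell=3$. If $N\ge n^{c(\alpha)+\varepsilon}$, then $\mathrm{Cover}^*_k(D)=[n]^\ell$ with probability $1-o(1)$.*

The unique minimum of $c$ is $c(1)=2$. For $\alpha<1$, shared contexts are too scarce, and the shortage worsens with each additional input token. For $\alpha>1$, typical token pairs are never observed. For $k=2$ the exponents are as follows.

| Task | $\alpha=0$ | $\alpha=1/2$ | $\alpha=3/4$ | $\alpha=1$ | $\alpha=5/4$ |
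|---|---|---|---|---|---|
| 2-Hop | 2.25 | 2.25 | 2.0625 | **2** | 2.5 |
| 3-Hop, Parallel 2-Hop | $\ge2.75$ | 2.75 | 2.3125 | **2** | 2.5 |
| 5-Hop | $\ge3.75$ | 3.75 | 2.8125 | **2** | 2.5 |

## 6 Discussion

**Balancing token frequencies can reduce coverage.** Flattening a Zipfian source raises the exponent of a random task from $2$ to more than $\ell/2$. This happens even though coverage is measured over uniform inputs, so that flattening removes the shift between training and testing.

**Growth with depth depends on the sampling scheme.** Chang et al. measure exponents that rise with the number of hops, and they find that chain-of-thought supervision nearly removes the rise. In the coverage model, Zipfian sampling removes it without intermediate labels. To the extent that trained networks follow coverage, repeating their measurements across $\alpha$ should show a minimum near $\alpha=1$ that becomes sharper for longer inputs.

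## 7 Conclusion

Up to logarithmic factors, Zipf's law is the only token distribution under which pattern matching learns all regular tasks at the optimal exponent. On random tables of any fixed depth, independent Zipfian tokens are nearly as efficient as a dataset designed with full knowledge of the task.

## A Limitations

Our theorems concern coverage, and we prove nothing about gradient training. The upper bounds contain factors $(\ln n)^{O(\ell)}$, which are large at the vocabulary sizes of existing experiments. The lower bounds count valid substitutions only. The converse assumes independent tokens and $k\ge2$, and it is a worst-case statement: a particular task may also be easy under other laws. For $\alpha<\frac12$ and $\ell\ge4$, Theorem 5.1 gives only a lower bound. We claim no improvement for the path-ambiguous Non-Tree task of Chang et al.

## B Proofs

App. B.1 collects the tools. App. B.2 proves the characterization of Zipf's law, and App. B.3 proves Theorem 5.1. The proofs of the lemmas are deferred to App. B.4.

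### B.1 Preliminaries: Definitions and Facts

Put

$$K=24\,\ell H\ln n,\qquad \Lambda=(K\Delta)^\ell .$$

Under Zipf's law, $\Lambda=O((\ln n)^{3\ell})$. We use four standard facts.

- **Chernoff's bound.** A sum of independent variables in $[0,w]$ with mean $m$ lies outside $[m/2,3m/2]$ with probability at most $2e^{-m/(12w)}$.
- **McDiarmid's inequality.** If $\xi$ is a function of independent variables and changing the $i$-th changes $\xi$ by at most $d_i$, then $\mathbb P(\xi\ge\mathbb E\xi+t)\le\exp(-2t^2/\sum_i d_i^2)$.
- **The LYM inequality.** An antichain of subsets of an $M$-element set, all of size at most $t\le M/2$, has at most $\binom Mt$ members.
- **Poissonization.** Fix the ranking. With $\mathrm{Poisson}(N)$ draws, the events $x\in D$ are independent and have probabilities $1-e^{-Np(x)}$. The number of draws equals $N$ with probability at least $1/(e\sqrt N)$.

**Lemma B.1 (Dense sets contain frequent tuples).** *Fix a nonempty $A\subseteq[n]^d$ of density $\mu=|A|/n^d$, where $1\le d\le\ell$. With probability at least $1-n^{-3\ell}$ over the ranking, for every integer $1\le t\le|A|$ the set $A$ has at least $t$ members with $R(a)\le tK^d/\mu$.*

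Call a node $v$ *maximal in $I$* if $I_v\subseteq I$ and its parent does not have this property.

**Lemma B.2 (Random tasks).** *With probability $1-o(1)$, a random task is regular and has the following properties.*

1. *Every state of every node has density in $[1/(2n),2/n]$.*
2. *For every $I$, the two fragments of a valid pair at $I$ produce the same state at every node maximal in $I$.*

Property 2 shows that complete valid coverage of a random task needs $|D|\ge n^2$, however $D$ is chosen. Take two sibling leaves, and suppose that some token pair never appears there in $D$. An input containing this pair has no edge at an index set containing both leaves. Valid substitutions at other index sets change neither token. So the input is not validly covered.

### B.2 Main Theorems: Characterizing Zipf's Law

In the next two theorems the task and the frequency law are arbitrary but fixed. Probabilities are over the ranking and the sample, and implied constants depend only on $\ell$.

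**Theorem B.3 (Coverage).** *Let $f$ be a tree task of size $S$, let $1\le k\le n$ and $0<\varepsilon<1$, and put $w=\ell S/\varepsilon$. If*

$$N\ge(\ell+1)\,kw\Lambda\ln n,$$

*then with probability $1-O(1/n)$ the set $\mathrm{Cover}^*_k(D)$ contains at least a $1-\varepsilon$ fraction of $[n]^\ell$. If $f$ is regular, the same condition with $w=16n^2$ gives $\mathrm{Cover}^*_k(D)=[n]^\ell$ with probability $1-O(1/n)$.*

**Theorem B.4 (Soundness).** *Let $f$ be any task, let $0<\gamma\le1$, and let $N\le n^\ell$. If*

$$k\ge6\ell\gamma^{-3}\Lambda^2\ln n,$$

*then with probability $1-O(1/n)$ every functionally $k$-equivalent pair, at every index set, disagrees on less than a $\gamma$ fraction of all contexts.*

**Theorem B.5 (Lower bound).** *For all sufficiently large $n$ and every frequency law, there is a regular 3-Hop task with the following property. For every ranking, every $k\ge2$ and every $N\le n^2\sqrt\Delta/30$,*

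$$\mathbb P\big(\mathrm{Cover}^*_k(D)=[n]^4\big)\le1/3 .$$

**Corollary B.6 (Characterization).** *For a sequence of frequency laws indexed by $n$, the following are equivalent.*

- *(a) $\Delta\le(\ln n)^{O(1)}$.*
- *(b) For every $\ell\ge3$ there are $2\le k\le(\ln n)^{O(1)}$ and $N=\tilde O(n^2)$ such that, for each regular task of length $\ell$, with probability $1-O(1/n)$ the dataset is sound and $\mathrm{Cover}_k(D)=[n]^\ell$.*
- *(c) There are $k=k(n)\ge2$ and $N=\tilde O(n^2)$ such that, for all large $n$, each regular 3-Hop task has $\mathrm{Cover}^*_k(D)=[n]^4$ with probability at least $1/2$.*

*Proof of Corollary B.6.* Under (a), $\Lambda$ is polylogarithmic. Take the least $k$ allowed by Theorem B.4 with $\gamma=1/26$, and then the least $N$ allowed by Theorem B.3 for regular tasks. For large $n$ we have $k\le n$ and $N\le n^\ell$, so both theorems apply and give (b). Taking $\ell=4$ in (b) gives (c). By Theorem B.5, (c) forces $\Delta<(30N/n^2)^2$, which is (a). ∎

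*Proof of Theorem B.3.* For each state $b$ that occurs at a node $v$, let the *representative* $\rho_v(b)$ be a fragment of least rank product in $g_v^{-1}(b)$. At a leaf, each token is its own representative. There are $O(n^\ell)$ pairs $(v,b)$. By Lemma B.1 with $t=1$, with probability $1-O(1/n)$ they all satisfy

$$R(\rho_v(b))\le K^{|I_v|}/\mu_v(b).\tag{2}$$

By (1), an input with $R(x)\le kK^\ell w$ has probability at least $1/(kw\Lambda)$. It is therefore missing from $D$ with probability at most $n^{-\ell-1}$. So, with probability at least $1-1/n$,

$$\{x:R(x)\le kK^\ell w\}\subseteq D.\tag{3}$$

Assume (2) and (3). For an input $x$, write $b_u$ for its state at node $u$, and define

$$W(x)=\max_{v\text{ internal}}\ \prod_{u\text{ child of }v}\frac1{\mu_u(b_u)} .$$

We claim that $W(x)\le w$ implies $x\in\mathrm{Cover}^*_k(D)$.

Visit the internal nodes, children before parents. At each non-root node $v$, replace the current fragment on $I_v$ by $\rho_v(b_v)$. When $v$ is reached, its current fragment $a$ is the concatenation of $\rho_u(b_u)$ over its children $u$. Thus $g_v(a)=b_v$, and $R(a)\le K^\ell w$ by (2).

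If $v$ is the root, then $a\in D$ by (3). Otherwise $a'=\rho_v(b_v)$ has the same state as $a$, so the pair is valid, and $R(a')\le R(a)$. The $k$ contexts with rank vectors $(i,1,\dots,1)$, $i\le k$, have rank product at most $k$. If $a\ne a'$, they are all co-occurrences by (3). Each replacement is therefore trivial or an edge of a valid pair, which proves the claim.

For uniform $x$, the states of the children of a node are independent. The expectation of $1/\mu_u(b_u)$ is the number of states occurring at $u$. So each product in the definition of $W$ has expectation at most $S$, and $\mathbb EW\le\ell S$. Markov's inequality gives $\mathbb P(W>\ell S/\varepsilon)\le\varepsilon$. For a regular task, $W(x)\le16n^2$ for every $x$. ∎

*Proof of Theorem B.4.* Fix an index set $I$ and fragments $a,a'$ whose set $A$ of disagreeing contexts has density at least $\gamma$. There are at most $2^\ell n^{2\ell}$ such triples. With probability $1-O(1/n)$, Lemma B.1 holds for all the resulting sets $A$. Fix such a ranking, and put $\beta=\gamma/\Lambda$.

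By Lemma B.1 and (1), the $t$-th most probable context in $A$ has probability at least $\beta/t$. The $t$-th most probable context overall, which we call $y_t$, has probability at most $1/t$.

Poissonize the sample. Each context $y$ is then independently a co-occurrence with probability $q(p(y))$, where

$$q(z)=\big(1-e^{-Np(a)z}\big)\big(1-e^{-Np(a')z}\big).$$

Both factors are increasing, concave and zero at $z=0$. Hence $q$ is increasing and $q(\beta z)\ge\beta^2q(z)$. Put $\lambda=\sum_yq(p(y))$ and $\eta=\gamma\beta^2$. The $|A|$ largest terms of $\lambda$ sum to at least $\gamma\lambda$, so

$$\sum_{y\in A}q(p(y))\ \ge\ \beta^2\sum_{t\le|A|}q(p(y_t))\ \ge\ \eta\lambda .$$

Functional $k$-equivalence requires that no context in $A$ is a co-occurrence, which has probability at most $e^{-\eta\lambda}$. It also requires that the number $X$ of co-occurrences outside $A$ is at least $k$. This second event is independent of the first, and

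$$\mathbb P(X\ge k)\le(1+\eta)^{-k}\,\mathbb E(1+\eta)^X\le(1+\eta)^{-k}e^{\eta\lambda}.$$

The product of the two bounds is $(1+\eta)^{-k}\le2^{-\eta k}\le n^{-4\ell}$, because $\eta k\ge6\ell\ln n$. Returning to exactly $N$ draws costs a factor of at most $e\,n^{\ell/2}$. A union bound over the triples finishes the proof. ∎

*Proof of Theorem B.5.* For an integer $7\le m\le n/7$, put $m'=\lfloor n/m\rfloor$. Then $m'\ge7$ and $n/2\le mm'\le n$. Let $\phi:[n]\to[m]$ and $\psi:[n]\to[m']$ each divide the tokens into categories whose sizes differ by at most one. Consider the 3-Hop tasks

$$f(x)=f_3\big(f_2(f_1(x_1,x_2),x_3),x_4\big),\qquad f_1(x_1,x_2)=(\phi(x_1),\psi(x_2)).$$

The *type* of $x$ is $(\phi(x_1),\psi(x_2),x_3,x_4)$. Types of fragments are defined coordinatewise in the same way.

**Lemma B.7 (Category tasks).** *For all sufficiently large $n$ and every such $m$, the tables $f_2,f_3$ can be chosen so that $f$ is regular and every valid pair at an index set other than $\{1,2,3\}$ consists of fragments of the same type.*

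Choose $j$ with $p_j=1/(j\Delta)$. The rarest token has probability $p_n\le\min\{1/n,\,1/(j\Delta)\}$. We select a type $\tau$ as follows. Its last two coordinates are the rarest token, and its second is a $\psi$-category of mass at most $1/m'$. The value of $m$ and the first coordinate depend on $j$. Let $Q$ be the set of fragments at $\{1,2,3\}$ that match $\tau$.

- **Case 1 ($j\le n/56$).** Take $m=8j$. At least $m/2$ of the $\phi$-categories contain none of the $j$ most frequent tokens. Select one of these with mass at most $2/m$. Its squared token probabilities sum to at most $2p_j/m=16/(m^2\Delta)$. Hence $\sum_{a\in Q}p(a)^2\le64/(n^4\Delta)$.

- **Case 2 ($j>n/56$).** Take $m=8$ and select a $\phi$-category of mass at most $1/m$. Then $\sum_{a\in Q}p(a)^2\le(2/n)^2p_n^2\le224/(n^4\Delta)$.

In both cases $m$, and so the task given by Lemma B.7, does not depend on the ranking. The inputs of type $\tau$ have total probability at most $(4/n)p_n^2\le4/(n^2\Delta)$.

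The probability that some draw has type $\tau$, or that two draws contain the same fragment from $Q$, is therefore at most

$$\frac{4N}{n^2\Delta}+\frac{N^2}{2}\cdot\frac{224}{n^4\Delta}\le\frac4{30}+\frac{112}{900}<\frac13 .$$

Suppose neither happens. Since $k\ge2$, no fragment of $Q$ is functionally $k$-equivalent to any other fragment. Thus an input of type $\tau$ has no edge at $\{1,2,3\}$. All other valid substitutions preserve its type, and $D$ contains no input of that type. So no input of type $\tau$ is validly covered. ∎

### B.3 The Data Exponent under Power Laws

*Proof of Theorem 5.1.* Condition on tables satisfying Lemma B.2. We write $\lesssim$ and $\gtrsim$ for inequalities up to polylogarithmic factors. A tuple $a$ of length $d$ has $p(a)=R(a)^{-\alpha}\zeta^{-d}$, where $\zeta=\sum_{j\le n}j^{-\alpha}$. Here $\zeta=\Theta(n^{1-\alpha})$ for $\alpha<1$, and $1\le\zeta\le H$ for $\alpha\ge1$. We also use

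$$\sum_{a\in[n]^d}\frac1{R(a)}=H^d\lesssim1 .\tag{4}$$

**Part 1.** Fix any ranking, and let $x$ be a uniform input independent of $D$. With probability $1-o(1)$ all its tokens have rank at least $n/\ln n$, and we consider only such $x$. Since $c(\alpha)\le\ell\max\{1,\alpha\}$, we have $\mathbb P(x\in D)\le Np(x)=o(1)$.

If $x\notin D$ is validly covered, then for some $I$ the fragment $a=x_I$ has $k$ co-occurrences with a valid partner $a'\ne a$. Lemma B.2 forces $s:=|I|\ge2$, so $R(a)\gtrsim n^2$. It suffices to show that this event has probability $o(1)$ for each fixed $I$.

If $\alpha\ge1$, the probability that $a$ appears in $D$ at all is at most $Np(a)\lesssim n^{-\varepsilon}$.

Now let $\alpha<1$, and put $\theta=1/\max\{\alpha,1/k\}$, so that $1<\theta\le k$. For a set $\mathcal C$ of contexts, define

$$\lambda(a')=\max_a\ N^2p(a)p(a')\sum_{y\in\mathcal C}p(y)^2,$$

where the maximum is over the fragments of the inputs under consideration. Take a union bound over $k$ distinct contexts and $2k$ distinct draws. It shows that fixed fragments $a\ne a'$ have $k$ co-occurrences in $\mathcal C$ with probability at most $\min\{1,\lambda(a')^k\}\le\lambda(a')^\theta$.

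By Lemma B.2, a fixed $a'$ forms a valid pair with at most a $2/n$ fraction of the fragments at $I$. So the probability that $x_I$ has a valid partner with $k$ co-occurrences in $\mathcal C$ is at most

$$\frac2n\sum_{a'}\lambda(a')^\theta .\tag{5}$$

*Case $\alpha\le\frac12$.* Let $\mathcal C$ contain all contexts. Whenever $\alpha t\le1$, we have $\sum_jp_j^t\lesssim n^{1-t}$. Taking $t=2$ and using $p(a)\lesssim n^{-s}$ gives

$$\lambda(a')\lesssim N^2n^{-\ell}p(a')\le n^{2-1/\theta-2\varepsilon}p(a').$$

Taking $t=\theta$ then shows that (5) is $\lesssim n^{(2-s)(\theta-1)-2\varepsilon\theta}\le n^{-2\varepsilon\theta}$.

*Case $\frac12<\alpha<1$.* Here $\theta=1/\alpha$ and $N\zeta^{-\ell}\lesssim n^{\alpha+\alpha^2-\varepsilon}$. Let $\mathcal C=\{y:R(y)>n^\alpha\}$. By (4),

$$\sum_{y\notin\mathcal C}R(y)^{-\alpha}\lesssim n^{\alpha(1-\alpha)},\qquad\sum_{y\in\mathcal C}R(y)^{-2\alpha}\lesssim n^{\alpha(1-2\alpha)} .$$

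By the first bound, $a$ appears with a context outside $\mathcal C$ with probability

$$\lesssim n^{\alpha+\alpha^2-\varepsilon}\cdot n^{-2\alpha}\cdot n^{\alpha(1-\alpha)}=n^{-\varepsilon}.$$

By the second bound,

$$\lambda(a')\lesssim n^{2\alpha+2\alpha^2-2\varepsilon}\cdot n^{-2\alpha}R(a')^{-\alpha}\cdot n^{\alpha(1-2\alpha)}=n^{-2\varepsilon}\big(n/R(a')\big)^\alpha .$$

Using (4) once more, (5) is $\lesssim n^{-2\varepsilon\theta}$. This proves Part 1.

**Part 2.** Valid coverage increases with $D$, so we may assume $\varepsilon<1/(4k)$ and $N=\lceil n^{c(\alpha)+\varepsilon}\rceil$. Condition on a ranking satisfying (2).

If $\alpha\ge1$, every input in the set on the left of (3), with $w=16n^2$, has probability $\gtrsim n^{-2\alpha}$. Thus (3) holds with probability $1-o(1)$, and the proof of Theorem B.3 gives complete valid coverage.

Let $\alpha<1$. By monotonicity we may use $\mathrm{Poisson}(N/2)$ draws, since their number exceeds $N$ with probability $o(1)$. Each input $x$ is then present independently with probability at least $\frac13\min\{1,Np(x)\}$.

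Call a fragment at an internal node *reduced* if it is a concatenation of representatives of the children. There are $O(n^2)$ reduced fragments. It suffices to establish two facts.

- (i) Every cell of the root table is read by some training example.
- (ii) At each non-root internal node, every reduced fragment $a$ is linked to the representative $a'$ of its state by a chain of valid pairs, each with at least $k$ co-occurrences.

Indeed, under (ii) the rewriting in the proof of Theorem B.3 connects any two inputs that read the same root cell. Then (i) gives complete valid coverage.

Every input has probability $\Omega(n^{-\ell})$, so every root cell has probability $\Omega(n^{-2})$. Since $c(\alpha)\ge2$, (i) holds with probability $1-o(1)$. For (ii), we may assume $a\ne a'$, and (2) gives $R(a)\lesssim n^2$ and $R(a')\lesssim n$.

*Case $\frac12\le\alpha<1$.* Use the contexts $y$ with rank vectors $(i,1,\dots,1)$, $i\le n^\alpha$. Since $N\zeta^{-\ell}\gtrsim n^{\alpha+\alpha^2+\varepsilon}$,

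$$Np(a,y)\gtrsim n^{\varepsilon-\alpha},\qquad Np(a',y)\gtrsim n^\varepsilon .$$

The number of co-occurrences is thus a sum of independent indicators with mean $\gtrsim n^\varepsilon$. Chernoff's bound and a union bound give (ii).

*Case $\ell=3$ and $1/k\le\alpha<\frac12$.* Use all $n$ contexts. For each of them,

$$Np(a,y)\gtrsim n^{\varepsilon-(1+\alpha)/2},\qquad Np(a',y)\gtrsim n^{\varepsilon-(1-\alpha)/2}.$$

Both exponents are negative, so the mean number of co-occurrences is $\gtrsim n^{2\varepsilon}$. Again (ii) follows.

*Case $\ell=3$ and $\alpha<1/k$.* Here the mechanism is connectivity of a random intersection graph, as in Chang et al. We include a direct proof. Thin $D$ so that each input is present independently with probability $q=n^{-1/2-1/(2k)+\varepsilon/2}$. Fix a state of the non-root internal node. It has $M\in[n/2,2n]$ fragments.

Take eight disjoint blocks of $\lfloor n/8\rfloor$ contexts. For each block, form the graph on these $M$ fragments that joins pairs with at least $k$ co-occurrences in the block. The eight graphs are independent, and their distributions are invariant under permutations of the vertices.

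With probability $1-n^{-\omega(1)}$, a given fragment appears with at least $nq/16$ contexts of a given block. Conditional on those contexts, each other fragment is independently adjacent to it with probability $\Omega((nq^2)^k)=\Omega(n^{k\varepsilon-1})$. So, with probability $1-n^{-\omega(1)}$, none of the eight graphs has an isolated vertex.

A graph without isolated vertices has at most $\lfloor M/2\rfloor$ components. For $s\le M/2$, its unions of components with exactly $s$ vertices form an antichain, and each uses at most $\lfloor s/2\rfloor$ components. By the LYM inequality, their number is at most

$$\binom{\lfloor M/2\rfloor}{\lfloor s/2\rfloor}\le\binom Ms^{1/2}.$$

By symmetry, the probability that one graph has no isolated vertex and has a given $s$-set as a union of components is at most $\binom Ms^{-1/2}$. The union of the eight graphs is therefore disconnected with probability at most

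$$n^{-\omega(1)}+\sum_{1\le s\le M/2}\binom Ms^{-3}=O(n^{-2}).$$

A union bound over the $n$ states gives (ii). ∎

### B.4 Deferred Proofs of the Lemmas

*Proof of Lemma B.1.* Put $L=6\ell\ln n$, so that $K=4LH$. We first find one member of $A$. For a prefix $\sigma$ of length at most $d$, let $\mu(\sigma)$ be the fraction of its completions that lie in $A$.

Suppose that $\sigma$ is shorter than $d$ and $\mu(\sigma)>0$. Sort the numbers $\mu(\sigma z)$, $z\in[n]$, as $m_1\ge\dots\ge m_n$. They sum to $n\mu(\sigma)$, so some index $h$ satisfies $m_h\ge n\mu(\sigma)/(hH)$. Let $G(\sigma)$ consist of the first $h$ tokens in this order. This set depends only on $A$ and $\sigma$.

The probability that $G(\sigma)$ has no token of rank at most $\lceil Ln/h\rceil$ is at most $(1-h/n)^{Ln/h}\le n^{-6\ell}$. There are at most $n^\ell$ such prefixes. Hence, with probability at least $1-n^{-5\ell}$, each of them has a token $z\in G(\sigma)$ with

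$$r(z)\le\frac{2Ln}h\le2LH\,\frac{\mu(\sigma z)}{\mu(\sigma)} .$$

Start from the empty prefix and append such tokens. The ratios telescope, giving a member $a\in A$ with $R(a)\le(2LH)^d/\mu$.

Now, for each $t\le|A|$, fix $t$ disjoint subsets of $A$ of size $\lfloor|A|/t\rfloor$, before the ranking is drawn. Each has density at least $\mu/(2t)$, and there are at most $n^{2\ell}$ subsets in total. With probability at least $1-n^{-3\ell}$, each contains a member with $R(a)\le2t(2LH)^d/\mu\le tK^d/\mu$. ∎

*Proof of Lemma B.2.* Expose the tables from the leaves upward. Suppose that a uniform input reads each cell of the next table with probability at most $8/n^2$. The density of a given state is then a sum of independent terms in $[0,8/n^2]$ with mean $1/n$. By Chernoff's bound, all densities at this node lie in $[1/(2n),2/n]$, except with probability $2ne^{-n/96}$. Induction proves property 1.

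A given value appears at least $t$ times in a given row or column with probability at most $1/t!$. So, with probability $1-o(1)$, no value appears more than $\ln n$ times in any row or column of any table.

Fix $I$ and fragments $a,a'$ that produce different states at a node $v_0$ maximal in $I$. Let $v$ be a strict ancestor of $v_0$. Condition on the tables strictly below $v$, and assume that they obey the bound just stated. For a uniform context $y$, let $Z$ and $Z'$ be the cells of $f_v$ read by $(a,y)$ and $(a',y)$.

By maximality, some leaf below $v$ lies outside $I$. Once all other tokens are fixed, the map from that leaf's token to $Z$ is at most $(\ln n)^\ell$-to-one, and likewise for $Z'$. So $Z$ and $Z'$ take each value with probability at most $(\ln n)^\ell/n$. Consider

$$\xi_v=\mathbb P_y\big(Z\ne Z',\ f_v(Z)=f_v(Z')\big)$$

as a function of the entries of $f_v$. Its mean is at most $1/n$. Changing the entry in cell $z$ changes it by at most $\mathbb P(Z=z)+\mathbb P(Z'=z)$. The squares of these numbers sum to at most $4(\ln n)^\ell/n$. McDiarmid's inequality gives $\xi_v\le2n^{-1/3}$ with probability $1-n^{-\omega(1)}$. This allows a union bound over all $I,a,a',v$.

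The two computations differ at $v_0$. They can agree at the root only if, at some ancestor, different cells return the same value. Hence $a$ and $a'$ agree on at most a $2\ell n^{-1/3}$ fraction of contexts, which proves property 2. Fragments that agree at all maximal nodes form a valid pair, so the task is also regular. ∎

*Proof of Lemma B.7.* Choose all entries of $f_2$ and $f_3$ independently and uniformly from $[n]$. The states of $f_1$ have densities in $[1/(4n),8/n]$. The first paragraph of the preceding proof therefore gives the required densities for $f_2$ and $f_3$ with probability $1-o(1)$.

Regard $f$ as a function on types, of which there are at most $n^3$. A *segment in direction $i$* consists of seven types that agree outside coordinate $i$ and have consecutive values in coordinate $i$. Two distinct segments are *parallel* if they have the same direction and the same seven values in that coordinate.

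Fix parallel segments in a direction $i\le3$. Write them as $(z_s,t)$ and $(z'_s,t')$ for $s=1,\dots,7$, where $z_s,z'_s$ are cells of $f_2$. Cells with different indices $s$ are distinct. Evaluate $f$ on the seven pairs in order, revealing table entries only when needed.

- If $z_s\ne z'_s$, evaluate $(z'_s,t')$ first. The fresh value $f_2(z_s)$ repeats an earlier value of $f_2$ with probability at most $13/n$. If it does not, the output at $(z_s,t)$ is a fresh entry of $f_3$.
- If $z_s=z'_s$, then $t\ne t'$. Unless the fresh value $f_2(z_s)$ repeats an earlier value, the two outputs come from two distinct fresh cells of $f_3$.

In either case, the two outputs agree with conditional probability at most $14/n$. So all seven pairs agree with probability at most $(14/n)^7$. There are at most $3n^6$ pairs of parallel segments in these directions. With probability $1-o(1)$, every such pair contains a disagreement. Also, with probability at least $1-n^{-4}$, no two rows of $f_3$ agree on seven consecutive columns. Fix tables with all these properties.

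Let $I\ne\{1,2,3\}$ be a nonempty proper index set, so that some $i\le3$ lies outside $I$. Fragments at $I$ of the same type form a valid pair. For fragments of different types, fix all context tokens except the $i$-th. Let $M\ge7$ be the number of values of the $i$-th type coordinate. The outputs differ for at least $\lfloor M/7\rfloor\ge M/13$ of these values, and each value accounts for at least a $1/(2M)$ fraction of the tokens. The fragments therefore disagree on at least $1/26$ of the contexts.

Finally, two fragments at $\{1,2,3\}$ either have the same state under $f_2$ and form a valid pair, or select different rows of $f_3$ and disagree on at least $1/13$ of the contexts. Thus $f$ is regular. ∎
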